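# SHARP BOUNDS AND OPTIMAL FEEDBACKS FOR ROBUSTIFICATION IN STRONGLY CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For unconstrained strongly convex quadratic problems, Bernauer and Griesse showed that a penalty on the parameter gradient does not increase the sensitivity of the realized objective value at a nominal parameter. Their theorem is extended to nonsmooth and constrained problems whose linearization in the parameter stays strongly convex over a specified range. The sensitivity grows at most by the sharp factor $4\kappa/(1+\sqrt{2\kappa-1})^2\le 2$, where $\kappa$ measures the variation of curvature and equals one in their setting. For finite $\kappa$, the penalty weights and damping factors that restore their inequality are determined exactly. Sensitivity bounds on a whole compact convex parameter set are treated next. In the unconstrained quadratic case, one feedback is best at every parameter among all feedbacks that meet the bound and whose correction to the minimizer has a given Lipschitz constant. For unconstrained strongly convex problems with bounded second derivatives, the same holds after an explicit increase of that constant.

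## 1 Introduction

The subject of this paper is the parametric problem

$$\min_{x\in\mathbb R^n} f(x,p)=h(x)+\varphi(x,p),\qquad p\in\mathbb R^m. \tag{1.1}$$

The function $\varphi$ is smooth. The function $h$ may be nonsmooth and may take the value $+\infty$, so constraints are included. We write $x(p)$ for a minimizer and $F(p)$ for the optimal value.

Fix a nominal parameter $p_0$ and put $g(x)=\nabla_p\varphi(x,p_0)$. To make the objective value less sensitive to $p$, Bernauer and Griesse [2] replace $x(p)$ by a minimizer $\tilde x(p)$ of

$$\min_{x\in\mathbb R^n} f(x,p)+\frac\beta2\|g(x)\|^2,\qquad\beta\ge0. \tag{1.2}$$

Let $\tilde F(p)$ be the optimal value of (1.2), and let $\widehat F(p)=f(\tilde x(p),p)$ be the value actually realized. They treat the objective

$$f(x,p)=\tfrac12x^\top Qx+b(p)^\top x+c(p),\qquad Q\succ0,\quad b,c\in C^2, \tag{1.3}$$

and their main theorem [2, Theorem 3.2] is

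$$\|\nabla\tilde F(p_0)\|\le\|\nabla\widehat F(p_0)\|\le\|\nabla F(p_0)\|. \tag{1.4}$$

They also show that an extension to nonlinear problems through a quadratic model can fail [2, Section 6.2]. Thus (1.4) is confined to quadratic objectives, to unconstrained problems, and to the single parameter $p_0$. We address all three restrictions.

For the first two we keep the penalty (1.2). Since $\widehat F$ need not be differentiable, we measure its sensitivity by

$$\operatorname{clm}\widehat F(p_0)=\limsup_{p\to p_0}\frac{|\widehat F(p)-\widehat F(p_0)|}{\|p-p_0\|},$$

which equals $\|\nabla\widehat F(p_0)\|$ when the gradient exists. Under a strong convexity hypothesis (Assumption 2.1), we prove

$$\|\nabla\tilde F(p_0)\|\le\operatorname{clm}\widehat F(p_0)\le C(\kappa)\,\|\nabla F(p_0)\|,\qquad C(\kappa)=\frac{4\kappa}{(1+\sqrt{2\kappa-1})^2}, \tag{1.5}$$

with $C(\infty)=2$. The constant is best possible. The hypothesis covers $h(x)+b(p)^\top x+c(p)$ for every closed proper strongly convex $h$ with $\kappa=\infty$, and with finite $\kappa$ if $Q\preceq\nabla^2h\preceq\kappa Q$. As $C(1)=1$, (1.4) is a special case.

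Within this class, the constant 1 is valid for all $b$ and $c$ only if $h$ is a quadratic function restricted to an affine subspace. For finite $\kappa$, the constant 1 can be restored by a large $\beta$ or by damping the feedback, and we find the exact threshold.

For the third restriction we admit arbitrary feedbacks $y(p)$ and prescribe a sensitivity bound for $f(y(p),p)$ at every point of a compact convex set. For (1.3), consider the feedbacks that meet the bound and whose correction $y-x$ has a given Lipschitz constant. We construct one of them that has the smallest objective value at all parameters simultaneously, and we give a formula for this value. For unconstrained strongly convex problems with bounded second derivatives, the construction still matches or beats all these competitors, but it may need a larger Lipschitz constant. A version for constrained problems holds when the feasible set leaves enough room to move away from the minimizer.

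The closest earlier work is [2], and we know of no extension of (1.4) beyond (1.3). Cost and sensitivity are also balanced in robust optimization and its linearizations [1, 5], in desensitized optimal control [9, 12], and in distributionally robust optimization [7]. See [3] for a related trade-off with general risk measures. These works assess a decision that is held fixed under the perturbation. Here the decision follows the parameter, and its motion contributes to $\nabla\widehat F$.

Several of our tools are classical. They are the duality between quadratic penalties and Moreau envelopes [10], the perturbation argument based on quadratic growth [4, Section 4.4], and the gradient estimate for square roots that goes back to Glaeser [6]. The function $F+R_\infty$ in Section 2.2 is a Pasch–Hausdorff envelope [11, Chapter 9], taken in the weighted distance familiar from eikonal equations [8].

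Section 2 collects expansions and auxiliary results, and Section 3 contains the main theorems. The role of $\beta$ and of damping is settled in Section 4. Section 5 deals with the computation of the least loss, and Section 6 gives examples. Three technical proofs are deferred to Appendix A.

Norms are Euclidean or spectral, except that $\|d\|_Q^2=d^\top Qd$. The symbol $\preceq$ denotes the semidefinite order, and $1/\infty=0$.

## 2 Preliminaries

### 2.1. The Penalized Problem

Linearizing $f$ in the parameter gives

$$L(x,\nu)=f(x,p_0)+\nu^\top g(x),\qquad\Phi(\nu)=\inf_xL(x,\nu).$$

The function $\Phi$ is concave and upper semicontinuous.

**Assumption 2.1.**

1. *$h$ is proper and lower semicontinuous, and $\varphi\in C^2(\mathbb R^n\times\mathbb R^m)$.*
2. *There are $\mu>0$ and an open ball $N$ about $0$, possibly $N=\mathbb R^m$, such that $L(\cdot,\nu)$ is $\mu$-strongly convex for $\nu\in N$, and $\beta g(x(p_0))\in N$.*
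3. *For $p$ near $p_0$, the minimizers $x(p)$ and $\tilde x(p)$ exist and are chosen in a bounded set.*
4. *There are $\bar B\succeq0$ and $\kappa\in[1,\infty]$ such that, on $N$, the function $\Phi(\nu)+\frac12\nu^\top\bar B\nu$ is convex and $\Phi(\nu)+\frac1{2\kappa}\nu^\top\bar B\nu$ is concave.*

**Remark 2.2.** (a) By items 1 and 2, $\nabla\Phi$ is locally Lipschitz on $N$, see Appendix A.1. After shrinking $N$, item 4 therefore always holds with $\kappa=\infty$.

(b) Let $\varphi=b(p)^\top x+c(p)$, and let $h-\frac12\|\cdot\|_Q^2$ be closed, proper and convex for some $Q\succ0$. With $B_0=b_p(p_0)$ and the conjugate $h^*$,

$$\Phi(\nu)=-h^*\big(-b(p_0)-B_0\nu\big)+c(p_0)+\nabla c(p_0)^\top\nu .$$

By the duality of strong convexity and smoothness [11, Proposition 12.60], Assumption 2.1 holds for every $\beta$, with $N=\mathbb R^m$, $\bar B=B_0^\top Q^{-1}B_0$ and $\kappa=\infty$. If $Q\preceq\nabla^2h\preceq\kappa Q$ on $\mathbb R^n$, it holds with this $\kappa$. In particular, (1.3) has $\kappa=1$.

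(c) Let $h$ be the indicator of a compact convex set, and let $\varphi\in C^3$ satisfy $\varphi_{xx}(\cdot,p_0)\succ0$ on that set. Then Assumption 2.1 holds for small $\beta$, however $x$ and $p$ are coupled.

We abbreviate

$$\mathcal M=\{M=M^\top:\ \kappa^{-1}\bar B\preceq M\preceq\bar B\},\qquad A(M)=(I+2\beta M)(I+\beta M)^{-1}.$$

**Proposition 2.3.** *Let Assumption 2.1 hold. Then $\tilde x$ is continuous at $p_0$, and $u=g(\tilde x(p_0))$ is the only solution of $u=\nabla\Phi(\beta u)$ with $\beta u\in N$. The functions $F$ and $\tilde F$ are differentiable at $p_0$, and for some $\bar M\in\mathcal M$,*

$$\nabla\tilde F(p_0)=u,\qquad\nabla F(p_0)=\nabla\Phi(0)=(I+\beta\bar M)u. \tag{2.1}$$

*For small $\delta$ there are matrices $M_\delta\in\mathcal M$ such that*

$$\widehat F(p_0+\delta)-\widehat F(p_0)=\delta^\top A(M_\delta)u+o(\|\delta\|). \tag{2.2}$$

*If $\nabla\Phi$ is differentiable at $\beta u$, then (2.2) holds with $M_\delta=-\nabla^2\Phi(\beta u)$.*

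The proof is in Appendix A.1. For (1.3), all these matrices equal $\bar B$. In general they need not commute, so the diagonalization used in [2] is not available. We control them through a single Rayleigh quotient.

**Lemma 2.4.** *Let $v\ne0$ and $t=\beta\,v^\top\bar Bv/\|v\|^2$. Then every $M\in\mathcal M$ satisfies*

$$\|A(M)v\|\le\frac{1+2t}{1+t}\,\|v\|,\qquad\|(I+\beta M)v\|\ge\Big(1+\frac t\kappa\Big)\|v\|.$$

*Proof.* Let $\|v\|=1$. The function $\omega(s)=\big(\frac{1+2s}{1+s}\big)^2$ is increasing on $[0,\infty)$, and $\omega''(s)=-(2+8s)/(1+s)^4<0$. Jensen's inequality in an eigenbasis of $M$ yields

$$\|A(M)v\|^2=v^\top\omega(\beta M)v\le\omega(\beta\,v^\top Mv)\le\omega(t).$$

Moreover, $\|(I+\beta M)v\|\ge v^\top(I+\beta M)v\ge1+t/\kappa$. ☐

### 2.2. General Feedbacks

This subsection uses neither Assumption 2.1 nor the splitting in (1.1). Let $f$ take values in $\mathbb R\cup\{+\infty\}$, and let $P\subset\mathbb R^m$ be compact and convex with nonempty interior. A *feedback* is a map $y:P\to\mathbb R^n$ for which

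$$F_y(p)=f(y(p),p)$$

is finite. Its *regret* is $F_y-F\ge0$.

A *budget* is a continuous function $\ell:P\to[0,\infty)$. A function $G$ *obeys the budget* if

$$|G(p)-G(p')|\le\int_{[p',p]}\ell\,ds\qquad\text{for all }p,p'\in P. \tag{2.3}$$

For $G\in C^1$ this means $\|\nabla G\|\le\ell$ on $P$. A feedback $y$ obeys the budget if $F_y$ does. The choice $\ell=\alpha\|\nabla F\|$ asks for a reduction of the sensitivity by the factor $\alpha$ at every parameter.

**Assumption 2.5.**

1. *$F$ is finite and Lipschitz on $P$, with constant $L_F$.*
2. *There is a Lipschitz map $\Gamma:P\times[0,T]\to\mathbb R^n$, $T>0$, such that $\psi(p,\tau)=f(\Gamma(p,\tau),p)-F(p)$ is finite, is $C^1$ in $\tau$, and vanishes at $\tau=0$.*
3. *For some $\sigma>0$ and $\eta\ge0$, the function $\psi_\tau(p,\tau)-\sigma\tau$ is nondecreasing in $\tau$ and $\eta$-Lipschitz in $p$.*

Convexity is thus required only along one feasible curve that leaves a minimizer.

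**Remark 2.6.** In (1.1), let $h$ be the indicator of a nonempty closed convex set $X$, and let $\varphi\in C^2$ with $\varphi_{xx}\succeq\mu I\succ0$ on $X\times P$. Then $x(\cdot)$ is Lipschitz and $F$ is $C^1$ on $P$.

If $X$ is unbounded, it has a unit recession direction $e$. Assumption 2.5 then holds with $\Gamma=x(p)+\tau e$, $\sigma=\mu$ and *any* $T$. If $X$ is bounded and some $\bar x\in X$ is optimal for no $p\in P$, it holds with $\Gamma=x(p)+\tau(\bar x-x(p))$ and $T=1$.

For $k\in(0,\infty)$, let $\mathcal R_k$ be the set of functions $R:P\to[0,\infty)$ such that

$$F+R\ \text{ obeys the budget}\qquad\text{and}\qquad\sqrt{2R}\ \text{ is $k$-Lipschitz}. \tag{2.4}$$

For $k=\infty$ the second condition is dropped. It is motivated by (1.3), where $\sqrt{2(F_y-F)}=\|y-x\|_Q$.

Let $q:[0,S]\to P$, $S\ge0$, be a polygonal path parametrized by arc length. Put $a_q(s)=-\frac d{ds}F(q(s))-\ell(q(s))$, and let $\rho_q$ solve

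$$\dot\rho=\max\Big\{a_q(s),\ -k\sqrt{2\max\{\rho,0\}}\Big\},\qquad\rho(0)=0. \tag{2.5}$$

For $k=\infty$ we read (2.5) as $\dot\rho=a_q$. Define

$$R_k(p)=\sup\{\rho_q(S):\ q\text{ is such a path and }q(S)=p\}. \tag{2.6}$$

**Proposition 2.7.** *Let $F$ be $L_F$-Lipschitz on $P$. Then (2.5) has a unique solution, and $R_k$ is the pointwise least element of $\mathcal R_k$. For finite $k$,*

$$R_\infty\le R_k\le R_\infty+\frac{(L_F+\max\ell)^2}{2k^2},\qquad R_\infty\le\max_PF-F. \tag{2.7}$$

*If $F\in C^1$ and $k$ is finite, then also*

$$k\sqrt{2R_k(p)}\ge\|\nabla F(p)\|-\ell(p)\qquad\text{on }P. \tag{2.8}$$

**Lemma 2.8.** *Let Assumption 2.5 hold. Suppose that $0\le R\le\psi(\cdot,T)$ and that $\sqrt{2R}$ is $k$-Lipschitz. Then $\psi(p,\tau(p))=R(p)$ has a unique solution $\tau(p)\in[0,T]$, and $\tau$ is Lipschitz with constant $k/\sqrt\sigma+\eta/\sigma$. Moreover, $\psi(\cdot,T)\ge\sigma T^2/2$.*

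These two statements are proved in Appendices A.2 and A.3.

## 3 Main Results

We begin with the extension of (1.4). Put

$$\chi_\kappa(t)=\frac{1+2t}{(1+t)(1+t/\kappa)},\qquad t\ge0 .$$

**Theorem 3.1.** *Let Assumption 2.1 hold, and let $u=g(\tilde x(p_0))$. Put $t=\beta\,u^\top\bar Bu/\|u\|^2$, or $t=0$ if $u=0$. Then*

$$\|\nabla\tilde F(p_0)\|\le\operatorname{clm}\widehat F(p_0)\le\chi_\kappa(t)\,\|\nabla F(p_0)\|\le C(\kappa)\,\|\nabla F(p_0)\|.$$

*For each $\kappa\in[1,\infty]$ and $\beta>0$, the constant $C(\kappa)$ cannot be lowered, even for smooth unconstrained problems with $n=m=1$.*

*Proof.* If $u=0$, all terms vanish by Proposition 2.3. Let $u\ne0$. We have $A(M_\delta)\succeq I$, so taking $\delta=\varepsilon u$, $\varepsilon\downarrow0$, in (2.2) proves the first inequality. By (2.1), (2.2) and Lemma 2.4,

$$\operatorname{clm}\widehat F(p_0)\le\frac{1+2t}{1+t}\|u\|,\qquad\|\nabla F(p_0)\|\ge\Big(1+\frac t\kappa\Big)\|u\|.$$

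This gives the second inequality.

Clearly $\chi_\infty<2$. For finite $\kappa$, put $s=\sqrt{2\kappa-1}$ and $\xi=1+2t$. Then

$$\chi_\kappa(t)=\frac{4\kappa}{1+s^2+\xi+s^2/\xi}\le\frac{4\kappa}{(1+s)^2}=C(\kappa), \tag{3.1}$$

with equality at $t=(s-1)/2$.

To prove sharpness, fix $\kappa<\infty$ and $\lambda,\varepsilon>0$. Choose a smooth $w:\mathbb R\to\mathbb R$ with

$$w(0)=0,\qquad\lambda/\kappa\le w'\le\lambda,\qquad w'(\beta)=\lambda,\qquad w(\beta)\le\beta\lambda/\kappa+\varepsilon .$$

It suffices to take $w'=\lambda/\kappa$ outside a short interval about $\beta$. Let $h'$ be the inverse function of $w$, and consider

$$f(x,p)=h(x)+p\,\big(1+w(\beta)-x\big),\qquad p_0=0. \tag{3.2}$$

Since $1/\lambda\le h''\le\kappa/\lambda$, Assumption 2.1 holds with $\bar B=\lambda$. Here $\Phi'(\nu)=1+w(\beta)-w(\nu)$, and hence $u=1$. Proposition 2.3 gives

$$\widehat F'(0)=\frac{1+2\beta\lambda}{1+\beta\lambda},\qquad 0<F'(0)=1+w(\beta)\le1+\frac{\beta\lambda}\kappa+\varepsilon .$$

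The ratio tends to $\chi_\kappa(\beta\lambda)$ as $\varepsilon\to0$, and the supremum over $\lambda>0$ is $C(\kappa)$. These examples are also admissible for $\kappa=\infty$, and $C(\kappa)\to2$ as $\kappa\to\infty$. ☐

In the setting of Remark 2.2(b) with affine $b$ and $c$, the penalty does not depend on $p_0$. Then (1.5) holds at every parameter.

The next theorem shows that every strongly convex $h$ which is not essentially quadratic needs a factor larger than one.

**Theorem 3.2.** *Let $h$ be proper, lower semicontinuous and strongly convex, and fix $\beta>0$. The following are equivalent.*

(a) *The inequality $\operatorname{clm}\widehat F(p_0)\le\|\nabla F(p_0)\|$ holds for all objectives $h(x)+b(p)^\top x+c(p)$ with $m=1$ and affine $b$, $c$.*

(b) *$h$ is the sum of a quadratic polynomial and the indicator of an affine subspace.*

*In this case the inequality holds for all $m$ and all $b,c\in C^2$.*

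*Proof.* Under (b), $h^*$ and $\Phi$ are quadratic polynomials. Theorem 3.1 applies with $\bar B=-\nabla^2\Phi$ and $\kappa=1$.

Assume (a). Fix $a,v\in\mathbb R^n$ and put $w(s)=v^\top\nabla h^*(a+sv)$. This function is Lipschitz and nondecreasing. Let $w$ be differentiable at $s$, and let $s'\ne s$ and $\varepsilon>0$. Set $u=(s-s')/(\varepsilon\beta)$ and

$$f(x,p)=h(x)-\big(a+(s'+\varepsilon p)v\big)^\top x+\big(u+\varepsilon w(s)\big)p,\qquad p_0=0 .$$

Then $\Phi'(\nu)=u+\varepsilon w(s)-\varepsilon w(s'+\varepsilon\nu)$, so $\Phi'(\beta u)=u$. By Proposition 2.3,

$$\widehat F'(0)=u\Big(1+\frac{\beta\varepsilon^2w'(s)}{1+\beta\varepsilon^2w'(s)}\Big),\qquad F'(0)=u\Big(1+\beta\varepsilon^2\,\frac{w(s)-w(s')}{s-s'}\Big).$$

We apply (a) and let $\varepsilon\to0$. This yields

$$w'(s)\le\frac{w(s)-w(s')}{s-s'} .$$

Let $s_1<s_2$. For almost every $s\in(s_1,s_2)$, a convex combination of these inequalities for $s'=s_1$ and $s'=s_2$ gives

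$$w'(s)\le\frac{w(s_2)-w(s_1)}{s_2-s_1}.$$

The right side is the mean of $w'$ over $(s_1,s_2)$. Hence equality holds almost everywhere, and $w$ is affine.

Consequently $h^*$ is a polynomial of degree at most two on every line. Interpolation in each coordinate shows that $h^*$ is a polynomial, and its total degree is then at most two. Write $h^*(y)=\frac12y^\top Hy+d^\top y+d_0$ with $H\succeq0$. Then $h=h^{**}$ equals $\frac12(x-d)^\top H^\dagger(x-d)-d_0$ on $d+\operatorname{range}H$, where $H^\dagger$ is the pseudoinverse, and $+\infty$ elsewhere. ☐

We now pass from the nominal parameter to the whole set $P$.

**Theorem 3.3.** *Let Assumption 2.5 hold and let $\ell$ be a budget. Let $k\in(0,\infty)$ satisfy $R_k\le\psi(\cdot,T)$. Then there is a Lipschitz feedback $y_k$ that obeys the budget and has regret $R_k$. For every feedback $y$ that obeys the budget, continuous or not,*

$$F_{y_k}\le F_y+\frac{(L_F+\max\ell)^2}{2k^2}\qquad\text{on }P. \tag{3.3}$$

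*If in addition $\sqrt{2(F_y-F)}$ is $k$-Lipschitz, then $F_{y_k}\le F_y$ on $P$.*

*Proof.* Apply Lemma 2.8 to $R_k$ and put $y_k(p)=\Gamma(p,\tau(p))$. This feedback is Lipschitz, and $F_{y_k}=F+R_k$ obeys the budget by Proposition 2.7.

The regret of $y$ lies in $\mathcal R_\infty$, so it is at least $R_\infty$. Now (2.7) gives (3.3). Under the additional hypothesis the regret lies in $\mathcal R_k$, so it is at least $R_k$. ☐

For an unbounded feasible set as in Remark 2.6, the condition $R_k\le\psi(\cdot,T)$ is met by taking $T$ large. The same is true of the condition in the following uniform counterpart of (1.4).

**Corollary 3.4.** *Let Assumption 2.5 hold and $F\in C^1$. Let $\alpha\in[0,1)$ satisfy $(1-\alpha)(\max_PF-\min_PF)<\sigma T^2/2$. Then some Lipschitz feedback $y$ satisfies*

$$\nabla F_y(p)=\alpha\nabla F(p)\qquad\text{for all }p\in P .$$

*Proof.* Take $c_0$ slightly larger than $\max_PF$ and put $R=(1-\alpha)(c_0-F)$. Then $0<R\le\sigma T^2/2$, and $\sqrt{2R}$ is Lipschitz. Lemma 2.8 provides a Lipschitz feedback with $F_y=\alpha F+(1-\alpha)c_0$. ☐

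For unconstrained problems, the comparison can be expressed through the feedbacks themselves. The *correction gain* of $y$ is the Lipschitz constant of $y-x$ as a map from $P$ to $(\mathbb R^n,\|\cdot\|_Q)$.

**Theorem 3.5.** *Let $f\in C^2(\mathbb R^n\times\mathbb R^m)$. On $\mathbb R^n\times P$, suppose that $0\prec Q\preceq f_{xx}\preceq\kappa Q$ with $\kappa<\infty$, and that $f_{xp}$ is bounded. Let $\eta$ be a common Lipschitz constant on $P$ of the maps*

$$p\mapsto Q^{-1/2}\,\nabla_xf(x(p)+d,p),\qquad d\in\mathbb R^n .$$

*For every budget and every $K>0$, there is a feedback $y_*$ with the following properties.*

(a) *It obeys the budget, and its correction gain is at most $\sqrt\kappa K+2\eta$.*

(b) *Its regret is $R_k$, where $k=\sqrt\kappa K+\eta$.*

(c) *If $y$ obeys the budget and has correction gain at most $K$, then*

$$f(y_*(p),p)\le f(y(p),p)\qquad\text{for all }p\in P .$$

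*For the objective (1.3) one has $\kappa=1$ and $\eta=0$. Then $y_*$ itself has correction gain at most $K$, and it is optimal in this class at every parameter.*

*Proof.* A finite $\eta$ exists because $f_{xx}$, $f_{xp}$ and $x_p=-f_{xx}^{-1}f_{xp}$ are bounded. After a linear change of variables we may assume $Q=I$. Put

$$\Psi(p,d)=f(x(p)+d,p)-F(p),\qquad r=\sqrt{2\Psi}.$$

Strong convexity gives $r\ge\|d\|$. A gradient step of length $1/\kappa$ shows

$$0\le\Psi\big(p,\,d-\kappa^{-1}\nabla_d\Psi\big)\le\Psi-\frac1{2\kappa}\|\nabla_d\Psi\|^2 .$$

Therefore $r$ is $\sqrt\kappa$-Lipschitz in $d$. Integrating $\nabla_d\Psi$ from $0$ to $d$ gives

$$|\Psi(p,d)-\Psi(p',d)|\le\eta\,\|d\|\,\|p-p'\|.$$

Together with $r\ge\|d\|$, this shows that $r$ is $\eta$-Lipschitz in $p$.

For $y$ as in (c), the function $\sqrt{2(F_y-F)}=r(p,y(p)-x(p))$ is thus $k$-Lipschitz. Proposition 2.7 yields $F_y\ge F+R_k$.

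Now fix a unit vector $e$ and choose $T>0$ with $T^2/2\ge\max R_k$. Assumption 2.5 holds for $\Gamma=x(p)+\tau e$, with $\sigma=1$ and the present $\eta$. Lemma 2.8 gives a feedback $y_*=x+\tau e$ with regret $R_k$ and correction gain at most $k+\eta$. This proves (a)–(c).

For (1.3) we have $\nabla_xf(x(p)+d,p)=Qd$, so $\eta=0$. ☐

Theorem 3.5 controls the correction $y_*-x$. It does not assert that $y_*$ varies less than $x$, as [2, Theorem 3.5] does for $\tilde x$ at $p_0$.

## 4 Dependence on $\beta$

For finite $\kappa$, the factor $\chi_\kappa(t)$ exceeds one only when $0<t<\kappa-1$. This suggests two ways to recover the constant in (1.4). One can increase $\beta$, or one can let the feedback follow only part of the parameter change. We treat both at once by setting

$$\widehat F_\theta(p)=f\big(\tilde x(p_0+\theta(p-p_0)),\,p\big),\qquad0\le\theta\le1 .$$

Thus $\widehat F_1=\widehat F$.

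**Theorem 4.1.** *Fix $\kappa<\infty$, $\beta>0$ and a nonzero $\bar B\succeq0$ with smallest positive eigenvalue $\lambda$. Consider all problems that satisfy Assumption 2.1 with these data.*

(a) *The inequality $\operatorname{clm}\widehat F_\theta(p_0)\le\|\nabla F(p_0)\|$ holds for all of them if and only if*

$$\theta\kappa\le1+\beta\lambda. \tag{4.1}$$

(b) *If $\bar B\succ0$ and $\beta\lambda\ge\kappa-1$, the supremum of $\operatorname{clm}\widehat F(p_0)/\|\nabla F(p_0)\|$ over those with $\nabla F(p_0)\ne0$ equals $\chi_\kappa(\beta\lambda)$. On this range it decreases to $0$ as $\beta\to\infty$.*

*Proof.* Since $\tilde x$ is continuous at $p_0$,

$$\widehat F_\theta(p_0+\delta)=\widehat F(p_0+\theta\delta)+(1-\theta)u^\top\delta+o(\|\delta\|).$$

Hence (2.2) holds for $\widehat F_\theta$ with the matrix $A_\theta=(1-\theta)I+\theta A(M_{\theta\delta})$.

Split $u=u_0+u_1$ with $u_0\in\ker\bar B$ and $u_1\in\operatorname{range}\bar B$. Every $M\in\mathcal M$ vanishes on the kernel and maps the range into itself. Therefore

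$$\|A_\theta u\|^2=\|u_0\|^2+\|A_\theta u_1\|^2,\qquad\|\nabla F(p_0)\|^2=\|u_0\|^2+\|(I+\beta\bar M)u_1\|^2 .$$

If $u_1=0$, the two quantities agree. Otherwise apply Lemma 2.4 to $v=u_1$, for which $t\ge\beta\lambda$. Under (4.1),

$$\|A_\theta u_1\|\le\Big(1+\frac{\theta t}{1+t}\Big)\|u_1\|\le\Big(1+\frac t\kappa\Big)\|u_1\|\le\|(I+\beta\bar M)u_1\|.$$

So (4.1) is sufficient.

For necessity, choose orthonormal coordinates with $\bar B=\operatorname{diag}(\lambda,\lambda_2,\dots,\lambda_m)$. Take (3.2) in the variables $(x_1,p_1)$, and add $\frac12x_i^2+\sqrt{\lambda_i}\,p_ix_i$ for $i\ge2$. This problem has the prescribed data, and the added terms do not contribute to the gradients at $0$. With $t=\beta\lambda$ we obtain

$$\frac{\|\nabla\widehat F_\theta(0)\|}{\|\nabla F(0)\|}\ge\frac{1+\theta t/(1+t)}{1+t/\kappa+\varepsilon}. \tag{4.2}$$

If (4.1) fails, this exceeds one for small $\varepsilon$.

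By (3.1), $\chi_\kappa$ decreases for $t\ge(\sqrt{2\kappa-1}-1)/2$, and in particular for $t\ge\kappa-1$. Part (b) follows from Theorem 3.1 and from (4.2) with $\theta=1$. ☐

The choice $\theta=1/\kappa$ satisfies (4.1) for every $\beta$. It gives a feedback that does not increase the nominal sensitivity of any problem in the class, and for (1.3) it is the feedback of [2].

## 5 Computation of the Least Regret

Once $R_k$ is known, the feedback of Theorem 3.3 is obtained from the monotone scalar equation $\psi(p,\tau)=R_k(p)$. The function $R_k$ can be found by alternating two envelope operations,

$$(\mathcal T_1R)(p)=\sup_{p'\in P}\Big\{R(p')+F(p')-F(p)-\int_{[p',p]}\ell\,ds\Big\},$$

$$(\mathcal T_2R)(p)=\frac12\Big(\sup_{p'\in P}\big\{\sqrt{2R(p')}-k\|p-p'\|\big\}\Big)^2 .$$

**Theorem 5.1.** *Let $F$ be Lipschitz on $P$ and $k<\infty$. The iterates $R^0=0$, $R^{j+1}=\mathcal T_2\mathcal T_1R^j$ increase uniformly to $R_k$.*

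*Proof.* Both operators are monotone, satisfy $\mathcal T_iR\ge R$, and commute with increasing limits. Their common fixed points are the elements of $\mathcal R_k$. Hence $R^j$ increases to some $R\le R_k$.

From $\mathcal T_iR^j\le R^{j+1}$ we get $\mathcal T_iR=R$ for $i=1,2$. Thus $R\in\mathcal R_k$, and $R=R_k$ by minimality. The iterates and the limit are continuous, so Dini's theorem applies. ☐

For concave value functions and relative budgets there is a closed form.

**Theorem 5.2.** *Let $F$ be concave on $\mathbb R^m$ with $\Lambda$-Lipschitz gradient, and let $P$ be a closed ball about a maximizer $p^*$ of $F$. Let $\ell=\alpha\|\nabla F\|$ with $0\le\alpha<1$. If $k^2\ge(1-\alpha)\Lambda$, then*

$$R_k=R_\infty=(1-\alpha)\big(F(p^*)-F\big).$$

*Proof.* Call the right side $R$. Then $F+R$ obeys the budget. As in the proof of Theorem 3.5, $\|\nabla F\|^2\le2\Lambda(F(p^*)-F)$. Hence $R\in\mathcal R_k$ and $R_k\le R$.

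For the lower bound, solve $\dot q=\nabla F(q)$, $q(0)=p$. Concavity gives $\frac d{dt}\frac12\|q-p^*\|^2\le F(q)-F(p^*)\le0$. So $q$ stays in $P$, and $F(q(t))$ increases to $F(p^*)$.

The function $G=F+R_\infty$ obeys the budget. Therefore $\frac d{dt}G(q)\le\alpha\|\nabla F(q)\|^2=\alpha\frac d{dt}F(q)$ almost everywhere. Using $G\ge F$, we find

$$G(p)\ge F(q(t))-\alpha\big(F(q(t))-F(p)\big).$$

Letting $t\to\infty$ gives $R_\infty\ge R$, and (2.7) completes the proof. ☐

## 6 Examples

**6.1. A Bound Constraint.** Minimize $\frac12x^2-px$ subject to $x\le1$. For $1<p_0<1+\beta$, the constraint is active at $x(p_0)$ and inactive at $\tilde x(p_0)=p_0/(1+\beta)$. One finds

$$|F'(p_0)|=1,\qquad|\widehat F'(p_0)|=p_0\,\frac{1+2\beta}{(1+\beta)^2}.$$

The ratio tends to $(1+2\beta)/(1+\beta)$ as $p_0\uparrow1+\beta$. A single bound constraint therefore destroys (1.4), and the factor 2 is approached as $\beta\to\infty$.

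**6.2. Loss of Convexity.** On $[-2,2]$ let

$$f(x,p)=\tfrac12x^2+p\sqrt{5-x^2+\varepsilon(x-1)^2},\qquad p_0=0,\quad\beta=1,\quad0<\varepsilon\le1 .$$

This objective is strongly convex for small $|p|$, uniformly in $\varepsilon$. At $p_0$ the penalized objective is $\frac52+\frac\varepsilon2(x-1)^2$. Hence $\tilde x(0)=1$ and $\tilde x'(0)=1/(2\varepsilon)$, which gives

$$\widehat F'(0)=2+\frac1{2\varepsilon},\qquad F'(0)=\sqrt{5+\varepsilon}.$$

The ratio is unbounded. So the requirement $\beta g(x(p_0))\in N$ cannot be dropped from Assumption 2.1.

**6.3. The Quadratic Example of [2].** Let $f=x_1^2+x_2^2-p(x_1+2x_2)+p+p^2$, $p_0=0$ and $P=[-1,1]$, as in [2, Section 6.1]. For $\beta>0$ and $\zeta=5\beta/(2+5\beta)$,

$$F(p)=p-\frac{p^2}4,\qquad\widehat F(p)-F(p)=\frac{\zeta^2}5\Big(1-\frac52p\Big)^2 .$$

The correction gain $K$ of $\tilde x$ satisfies $K^2=\frac52\zeta^2$. At $p=0$ the penalty multiplies the sensitivity by $\alpha=1-\zeta^2$. At $p=1$ it multiplies it by $1+3\zeta^2$.

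We now require the factor $\alpha$ on all of $P$, so $\ell=\alpha F'$. By (2.8), $R_k(1)\ge\zeta^4/(8k^2)$. For $k=K$, the budget then implies

$$R_K(p)\ge R_K(1)+\zeta^2\big(F(1)-F(p)\big)\ge\zeta^2\big(\tfrac45-F(p)\big).$$

The right side belongs to $\mathcal R_K$, because $(F')^2=1-F$ and $F\le\frac34$ on $P$. It therefore equals $R_K$.

With the same bound $K$ on the correction gain, the feedback $y_*$ thus achieves the factor $\alpha$ at every parameter. Its nominal regret is larger than that of $\tilde x$, namely $\frac45\zeta^2$ against $\frac15\zeta^2$. Its maximal regret is smaller, namely $\frac{41}{20}\zeta^2$ against $\frac{49}{20}\zeta^2$.

Finally, $R_\infty(1)=0$ by (2.7), and the regret $R_\infty$ is realized by $x+\sqrt{2R_\infty}\,e$ with $\|e\|_Q=1$. The order $k^{-2}$ in (3.3) is therefore sharp.

**6.4. Several Parameters.** Let $f=\sum_{i=1}^m\big(x_i^2/(2\lambda_i)+p_ix_i\big)$ with $0<\lambda_1\le\dots\le\lambda_m$, and let $P$ be a ball about $0$. For $\beta>0$ and $\zeta_i=\beta\lambda_i/(1+\beta\lambda_i)$,

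$$F=-\frac12\sum_i\lambda_ip_i^2,\qquad\widehat F-F=\frac12\sum_i\zeta_i^2\lambda_ip_i^2 .$$

The best uniform reduction factor of $\tilde x$ is $\alpha=1-\zeta_1^2$, and its correction gain is $\zeta_m\sqrt{\lambda_m}$.

By Theorems 3.5 and 5.2, the same factor is achieved with regret $\frac12\zeta_1^2\sum_i\lambda_ip_i^2$ and correction gain at most $\zeta_1\sqrt{\lambda_m}$. No feedback that achieves this factor has smaller regret at any parameter. On the last coordinate axis, the ratio of the two regrets tends to $(\lambda_m/\lambda_1)^2$ as $\beta\to0$. Even for (1.3), the penalty can thus lose an arbitrarily large multiple of what is necessary.

## A Proofs

**A.1. Proof of Proposition 2.3.**

*Step 1: regularity of $\Phi$.* For $\nu\in N$ let $z(\nu)$ be the unique minimizer of $L(\cdot,\nu)$. The concave function $\Phi$ is finite, and hence continuous, on $N$. The estimate

$$\tfrac\mu2\|z(\nu)-z(0)\|^2\le L(z(0),\nu)-\Phi(\nu)$$

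shows that $z$ is locally bounded. Adding the quadratic growth inequalities at $\nu$ and $\nu'$ gives

$$\mu\|z(\nu)-z(\nu')\|^2\le-(\nu-\nu')^\top\big(g(z(\nu))-g(z(\nu'))\big).$$

So $z$ is locally Lipschitz. The vector $g(z(\nu))$ is a supergradient of $\Phi$ that depends continuously on $\nu$. Therefore $\nabla\Phi=g\circ z$, and this gradient is locally Lipschitz.

Next, for $\nu,\nu'\in N$ there is $M\in\mathcal M$ with

$$\nabla\Phi(\nu)-\nabla\Phi(\nu')=-M(\nu-\nu'). \tag{A.1}$$

Indeed, the negative Hessian of a mollification of $\Phi$ lies in $\mathcal M$ near the segment $[\nu',\nu]$. Averaging it over the segment gives (A.1) for the mollification. Since $\mathcal M$ is compact, we may pass to the limit.

*Step 2: the dual equation.* Let $\beta>0$ and $\delta\in N$. The function $v\mapsto\Phi(\delta+\beta v)-\frac\beta2\|v\|^2$ is upper semicontinuous, $\beta$-strongly concave and finite at $0$. It has a unique maximizer $u(\delta)$. Comparison with $v=0$ yields

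$$\beta\|u(\delta)\|^2\le\Phi(\delta+\beta u(\delta))-\Phi(\delta)\le\beta\,\nabla\Phi(\delta)^\top u(\delta).$$

Thus $\|u(\delta)\|\le\|\nabla\Phi(\delta)\|$. Since $\beta\nabla\Phi(0)\in N$, the point $\nu(\delta)=\delta+\beta u(\delta)$ lies in $N$ for small $\delta$. Consequently

$$u(\delta)=\nabla\Phi(\nu(\delta)). \tag{A.2}$$

Conversely, any solution of (A.2) with $\nu(\delta)\in N$ is the maximizer. For $\beta=0$ we define $u(\delta)$ by (A.2).

Put $\Delta=u(\delta)-u(0)$. By (A.1), $\Delta=-M_\delta(\delta+\beta\Delta)$ for some $M_\delta\in\mathcal M$. Hence

$$\Delta=-(I+\beta M_\delta)^{-1}M_\delta\,\delta=O(\|\delta\|). \tag{A.3}$$

If $\nabla\Phi$ is differentiable at $\beta u(0)$, the same formula holds with $M_\delta=-\nabla^2\Phi(\beta u(0))$, up to an error $o(\|\delta\|)$.

*Step 3: the primal problem.* Put $z_\delta=z(\nu(\delta))$ and $V(\delta)=\Phi(\nu(\delta))-\frac\beta2\|u(\delta)\|^2$. For every $x$,

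$$\begin{aligned}L(x,\delta)+\tfrac\beta2\|g(x)\|^2&=L(x,\nu(\delta))-\tfrac\beta2\|u(\delta)\|^2+\tfrac\beta2\|g(x)-u(\delta)\|^2\\&\ge V(\delta)+\tfrac\mu2\|x-z_\delta\|^2 .\end{aligned}$$

By (A.2), equality holds at $x=z_\delta$. In particular, $\tilde x(p_0)=z_0$ and $u(0)=u$.

The objective of (1.2) at $p_0+\delta$ is the left side plus

$$E(x,\delta)=\varphi(x,p_0+\delta)-\varphi(x,p_0)-\delta^\top g(x).$$

Both $E$ and $\nabla_xE$ are $o(\|\delta\|)$, uniformly for bounded $x$. Write $\tilde x=\tilde x(p_0+\delta)$, which is bounded by assumption. Its optimality implies

$$\tfrac\mu2\|\tilde x-z_\delta\|^2\le E(z_\delta,\delta)-E(\tilde x,\delta)\le o(\|\delta\|)\,\|\tilde x-z_\delta\|.$$

It follows that $\tilde x=z_\delta+o(\|\delta\|)$, which proves continuity at $p_0$. It also follows that

$$g(\tilde x)=u+\Delta+o(\|\delta\|),\qquad\tilde F(p_0+\delta)=V(\delta)+o(\|\delta\|).$$

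*Step 4: the expansions.* By (A.2) and (A.3),

$$V(\delta)-V(0)=u^\top(\delta+\beta\Delta)-\beta u^\top\Delta+O(\|\delta\|^2)=u^\top\delta+O(\|\delta\|^2).$$

So $\nabla\tilde F(p_0)=u$. The same argument with $\beta=0$ gives $\nabla F(p_0)=\nabla\Phi(0)$, and (A.1) for the points $0$ and $\beta u$ completes (2.1).

Finally, $\widehat F=\tilde F-\frac\beta2\|g(\tilde x)\|^2$ implies

$$\widehat F(p_0+\delta)-\widehat F(p_0)=u^\top(\delta-\beta\Delta)+o(\|\delta\|).$$

Inserting (A.3) gives (2.2). ☐

**A.2. Proof of Proposition 2.7.** Let $H(s,\rho)$ be the right side of (2.5). It is measurable in $s$, and continuous and nonincreasing in $\rho$. It is bounded, because $a_q\le H\le\max\{a_q,0\}$. Carathéodory's theorem gives a Lipschitz solution $\rho_q$. For finite $k$ this solution is nonnegative, since $H\ge0$ when $\rho\le0$.

Suppose that $v$ is Lipschitz, $v(0)\ge0$ and $\dot v\ge H(s,v)$ almost everywhere. Then $\dot\rho_q\le\dot v$ almost everywhere on the set $\{\rho_q>v\}$, and hence $\rho_q\le v$. This comparison also proves uniqueness.

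Let $R\in\mathcal R_k$ and $v=R\circ q$. The conditions (2.4) give $\dot v\ge a_q$ and, for finite $k$, $\dot v\ge-k\sqrt{2v}$. By comparison, $R(q(S))\ge\rho_q(S)$. Thus $R\ge R_k$.

We next show that $R_k\in\mathcal R_k$ whenever $R_k$ is finite. Extend a path that ends at $p'$ by the segment $[p',p]$. On this segment $\dot\rho\ge a_q$. For finite $k$, also $\frac d{ds}\sqrt{2\rho+\varepsilon}\ge-k$ for every $\varepsilon>0$. We integrate, let $\varepsilon\to0$, and take the supremum over the paths. The result is

$$R_k(p)+F(p)\ge R_k(p')+F(p')-\int_{[p',p]}\ell\,ds$$

and, for finite $k$,

$$\sqrt{2R_k(p)}\ge\sqrt{2R_k(p')}-k\|p-p'\|.$$

The path of length zero shows $R_k\ge0$. Exchanging $p$ and $p'$ now gives (2.4).

Since $\int_0^Sa_q\le F(q(0))-F(q(S))$, we have $R_\infty\le\max_PF-F$. Hence $R_\infty\in\mathcal R_\infty$, and $R_\infty$ is Lipschitz with constant $D=L_F+\max\ell$.

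The function $R=R_\infty+D^2/(2k^2)$ is $D$-Lipschitz and satisfies $\sqrt{2R}\ge D/k$. So $\sqrt{2R}$ is $k$-Lipschitz, and $R\in\mathcal R_k$. It follows that $R_k\le R$ is finite and is the least element of $\mathcal R_k$. The inclusion $\mathcal R_k\subset\mathcal R_\infty$ completes (2.7).

Finally, (2.4) implies

$$|F(p)-F(p')|\le\int_{[p',p]}\ell\,ds+\frac k2\,\|p-p'\|\Big(\sqrt{2R_k(p)}+\sqrt{2R_k(p')}\Big).$$

Dividing by $\|p-p'\|$ and letting $p'\to p$ gives (2.8) in the interior of $P$. It extends to $P$ by continuity. ☐

**A.3. Proof of Lemma 2.8.** From $\psi\ge0=\psi(p,0)$ we get $\psi_\tau(p,0)\ge0$. Therefore $\psi_\tau\ge\sigma\tau$ and $\psi\ge\sigma\tau^2/2$. In particular $\psi(p,\cdot)$ is strictly increasing, so $\tau(p)$ exists and is unique.

Put $r=\sqrt{2\psi}$. Strong convexity in $\tau$ yields

$$\psi\le\tau\psi_\tau-\frac\sigma2\tau^2\le\frac{\psi_\tau^2}{2\sigma}.$$

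Hence $r_\tau\ge\sqrt\sigma$ for $\tau>0$. Moreover, $|\psi(p,\tau)-\psi(p',\tau)|\le\eta\tau\|p-p'\|$ and $r\ge\sqrt\sigma\,\tau$. So $r$ is $(\eta/\sqrt\sigma)$-Lipschitz in $p$. We conclude that

$$\begin{aligned}\sqrt\sigma\,|\tau(p)-\tau(p')|&\le|r(p,\tau(p))-r(p,\tau(p'))|\\&\le\big|\sqrt{2R(p)}-\sqrt{2R(p')}\big|+|r(p',\tau(p'))-r(p,\tau(p'))|\\&\le\big(k+\eta/\sqrt\sigma\big)\|p-p'\|.\end{aligned}$$

☐
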